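# Rehearsal Stopping for Certified Recursive Bayesian Inference with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for streaming data follow each filtering step with Markov chain moves, and the number of moves must be chosen. Existing error bounds require the mixing rate of the chain, while existing diagnostics can pass when much of the posterior is missing. We propose Rehearsal Stopping, in which independent runs of a sampler simulate the next batch and keep working until their forecasts agree. We prove that a reported draw is within $\varepsilon$ of the posterior in total variation, at any stopping time, on average over data from the model. The value of $\varepsilon$ is explicit. It does not depend on the model, its dimension, the length of the stream, or the transition kernels, which need not be ergodic. The rule also gives two-sided, time-uniform bounds on the marginal likelihood. When the kernels do mix, it adapts to their unknown relaxation time. We show that the average over data cannot be removed and that the dependence on the number of runs has the optimal order.

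## 1 Introduction

When data arrive in batches with no fixed end, a Bayesian analysis must update its posterior repeatedly, often with no analyst present to inspect the result. Filtering methods such as Prior-Proposal-Recursive Bayes (PPRB, Hooten et al., 2021) make each update cheap by reusing earlier samples, but they gradually lose distinct values. Markov chain Monte Carlo (MCMC) moves supply new ones. They are used for this purpose in sequential Monte Carlo (SMC, Gilks and Berzuini, 2001; Chopin, 2002), Sequential MCMC (Yang and Dunson, 2013) and Generative Filtering (Taylor et al., 2023).

Each of these methods needs a number $m_t$ of moves at time $t$. Finite-sample theory prescribes $m_t$ through a mixing time or spectral gap (Marion et al., 2023; Le Fay et al., 2026), which is rarely known. Yang and Dunson (2013) stop when coordinatewise correlations are small, but small correlations do not imply accuracy, and they have no meaning for many discrete parameters. Taylor et al. (2023) stop their chains by comparison with the true posterior or a reference sample, and leave a general stopping criterion as an open problem.

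There are reasons to doubt that a valid criterion exists. Parallel chains (Gelman and Rubin, 1992) can all miss the same mode. Deciding whether a chain has converged is computationally hard (Bhatnagar et al., 2011), and diagnostics based on simulation output are subject to impossibility results (Brown, 2026; Smola, 2026). The coupling bounds of Biswas et al. (2019) are expectations, and those authors show that an estimate from finitely many replicates can mislead. Chatterjee and Diaconis (2018) prove that the empirical variance is an unreliable diagnostic for importance sampling. They propose the largest normalized weight instead, justify it for certain Gibbs measures, and give a counterexample to it in general.

Checks based on simulated data avoid these obstacles, because the parameter that generated a data set is an exact draw from its posterior (Geweke, 2004; Cook et al., 2006). The closest to our work is bidirectional Monte Carlo (Grosse et al., 2016), which uses that draw to bound the sampling error and to bracket the marginal likelihood. It cannot be applied to the observed data, for which no exact draw is available. Such checks measure how often a sampler fails, but not whether it has failed on the stream at hand.

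We show that in the streaming setting the generating parameter can be used in the proof without being available to the algorithm. This yields a rule that runs on the observed stream and rarely reports an inaccurate answer, even for a sampler that fails on most data sets. In Section 2 we show that the largest normalized weight is a valid diagnostic if likelihood ratios are bounded and it is watched throughout the stream. In Section 3 we define Rehearsal Stopping, which needs no such bound and chooses $m_t$ online. We prove its accuracy, bound its cost, and give a lower bound. Section 4 contains examples, and all proofs are in Appendix A. We first describe the samplers to which the results apply.

### 1.1 Properly Weighted Samplers

Consider the model
$$
\theta_t\sim p(\theta_t\mid\theta_{1:t-1}),\qquad y_t\sim p(y_t\mid\theta_{1:t},y_{1:t-1}),\qquad t\ge1,
$$
with proper priors, on standard Borel spaces. A static parameter is obtained by leaving $\theta_t$ empty for $t\ge2$. Write $\pi_t$ for the posterior of $\theta_{1:t}$, $Z_t=p(y_{1:t})$ for the marginal likelihood, and $p_t(y)=p(y\mid y_{1:t-1})$ for the predictive density. Under $\mathbb P$, with expectation $\mathbb E$, the data come from this model and are independent of all simulation. The total variation distance is $\|\mu-\pi\|=\sup_A|\mu(A)-\pi(A)|$.

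A sampler may perform each update $t=0,1,\dots$ at one of several levels of effort, $j_t\in\{1,\dots,J\}$.

**Definition 1.1.** A *streaming sampler* computes from a random seed $U$, the data $y_{1:t}$ and the levels $j_{0:t}$ a distribution $F_t$ for $\theta_{1:t}$ and a probability density $f_{t+1}$ for $y_{t+1}$, called its *forecast*. Its *weight* is $W_t=\prod_{s=1}^t f_s(y_s)$. It is *properly weighted* if, for fixed data and levels and every measurable $A$,
$$
E_U[W_tF_t(A)]=Z_t\,\pi_t(A).\tag{1}
$$

This is the usual unbiasedness property of particle methods (Del Moral, 2004). It holds for the bootstrap filter, and for resample-move SMC when the kernels are not tuned on the run's own particles. From $N$ independent runs we form
$$
\hat\pi_t=\frac{\sum_{i=1}^NW_t^iF_t^i}{\sum_{i=1}^NW_t^i},\qquad \hat Z_t=\frac1N\sum_{i=1}^NW_t^i,\tag{2}
$$
taking $\hat\pi_t=F_t^1$ if every weight is zero.

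### 1.2 Generative Filtering

Generative Filtering applies a filtering step and then runs $S$ parallel chains with a kernel $T_t$ whose stationary distribution is $\pi_t$. Its filter is PPRB-within-Gibbs (Taylor et al., 2024). This alternates a Metropolis–Hastings proposal of $\theta_{1:t-1}$ from $F_{t-1}$ with an update of $\theta_t$ that preserves its full conditional. Both steps leave invariant the measure
$$
\Gamma_t(d\theta_{1:t})=F_{t-1}(d\theta_{1:t-1})\,p(d\theta_t\mid\theta_{1:t-1})\,p(y_t\mid\theta_{1:t},y_{1:t-1}).
$$

**Definition 1.2. Weighted Generative Filtering.** Each level specifies integers $1\le\ell\le m$. Update $t$ has three steps.

1. (Filtering) Choose one pair from the pool left by update $t-1$, with probability proportional to its likelihood for $y_t$, or uniformly if all likelihoods vanish. Starting there, run $S$ iterations of PPRB-within-Gibbs.
2. (Transition) From each of the $S$ values, independently apply $T_t$ for $m$ iterations. Let $F_t$ be the empirical distribution of the last $\ell$ values of all chains, $x_1,\dots,x_{S\ell}$.
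3. (Forecast) Draw $\theta_{t+1,a}\sim p(\cdot\mid x_a)$ independently. The pairs $(x_a,\theta_{t+1,a})$ form the new pool, and
$$f_{t+1}(y)=\frac1{S\ell}\sum_{a=1}^{S\ell}p(y\mid x_a,\theta_{t+1,a},y_{1:t}).$$

At $t=0$ the $x_a$ are empty and only step 3 is needed.

With $\ell=1$, the samples differ from those of Taylor et al. (2023) only in how the filter is initialized. Larger $\ell$ reuses intermediate values, as in Waste-Free SMC (Dau and Chopin, 2022). The initialization follows a known way of making sequential MCMC filters unbiased (see Finke et al., 2020).

**Lemma 1.1.** *Weighted Generative Filtering is properly weighted. Moreover, each value $x$ produced in step 1 satisfies $E_U[W_t1\{x\in A\}]=Z_t\pi_t(A)$.*

*Proof.* Appendix A.1.

## 2 Undetected Degradation

Balanced weights at the current time do not show that $\hat\pi_t$ is accurate. Consider a static parameter that takes a null value with probability $1/2$ and is otherwise an infinite sequence of fair bits. Under the null the $y_t$ are fair coins. Otherwise $y_t$ equals the $t$-th bit of $\theta$ with probability $3/4$, independently over time. The two hypotheses give the data the same distribution, so the posterior probability of the null is always $1/2$.

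Let each run keep a single prior draw and never move it. Relative to a null run, the weight of a non-null run is a product of independent factors, equally likely to be $3/2$ or $1/2$, and it tends to zero. For large $t$, about $N/2$ null runs share nearly all of the weight equally. The effective sample size is then about $N/2$, yet the estimated probability of the null is nearly one.

There was, however, a warning along the way. Each of these products is a martingale with mean one, so by optional stopping it reaches any $x>1$ with probability at least $2/(3x)$. A relative weight of order $N$ therefore typically appears before the non-null runs die out.

### 2.1 Bounds on Undetected Error

Such a warning occurs in general, provided that no single batch can change the weights too much.

**Theorem 2.1.** *Consider $N$ independent runs of a streaming sampler with one level. Assume the following conditions:*

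1. *(Proper weighting) Eq. (1) holds.*
2. *(Bounded ratios) The forecasts $f_t,f_t'$ of any two runs satisfy $f_t(y)\le Lf_t'(y)$ for all $t$ and $y$.*

*Let $0<c\le1/2$, and let $\zeta$ be the first $t\ge0$ with $\max_iW_t^i>c\sum_iW_t^i$. Then for every stopping time $\sigma$ of the data and all functions $\varphi_t$ of $\theta_{1:t}$ with values in $[0,1]$,*
$$
\mathbb E\big[\{\hat\pi_\sigma(\varphi_\sigma)-\pi_\sigma(\varphi_\sigma)\}^2;\ \sigma<\zeta\big]\le(8L+38)\,c .
$$

*Proof.* Appendix A.2.

The statistic in Theorem 2.1 is that of Chatterjee and Diaconis (2018), and its reciprocal is the $\infty$-ESS of Huggins and Roy (2019). The usual effective sample size is also covered, since $\zeta$ cannot occur while it is at least $c^{-2}$. For Generative Filtering, Condition 2 holds if the likelihood ratio of any two parameter values for one batch is at most $L$.

Two problems remain. The theorem does not say how to choose $m_t$. Also, Condition 2 fails for standard Gaussian and Poisson models, and it cannot simply be dropped: if many observations in the example above arrive as one batch, the warning is never seen.

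## 3 Rehearsal Stopping

We address both problems by letting runs simulate the next batch before it arrives. If a simulated batch would put a run too far ahead of a benchmark, every run does more work.

**Definition 3.1. Rehearsal Stopping.** Fix positive integers $K,N,J$ and a threshold $b>1$. Start the following independent runs of a streaming sampler:

- one *benchmark*, with forecasts $g_t$ and weight $G_t$;
- $K$ *monitors*, with forecasts $f_t^{[k]}$ and weights $W_t^{[k]}$;
- $N$ *output runs*.

Set the level to $j=1$ and the scores to $\Lambda=\Lambda^{[1]}=\dots=\Lambda^{[K]}=1$. For $t=0,1,\dots$:

1. (Retirement) Permanently retire every monitor with $W_t^{[k]}<G_t/(K+1)$.
2. (Rehearsal) Perform update $t$ at level $j$ in the benchmark and the remaining monitors. Using fresh randomness, monitor $k$ draws $\tilde y\sim f_{t+1}^{[k]}$. It *objects* if
$$\Lambda^{[k]}f_{t+1}^{[k]}(\tilde y)>b\,\Lambda\,g_{t+1}(\tilde y).\tag{3}$$
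3. (Escalation) If there is an objection and $j<J$, increase $j$ by one, reset all scores to 1, and return to step 2. If there is an objection and $j=J$, halt and set $\zeta=t$.
4. (Report) If there is no objection, set $j_t=j$, perform update $t$ at this level in the output runs, and report Eq. (2). When $y_{t+1}$ arrives, multiply $\Lambda$ by $g_{t+1}(y_{t+1})$ and each $\Lambda^{[k]}$ by $f_{t+1}^{[k]}(y_{t+1})$.

If the rule never halts, $\zeta=\infty$.

For Generative Filtering, our default is that level $j$ uses $m=2^j$ and $\ell=2^{j-1}$. An objection then doubles the length of the current chains, and no earlier update is repeated. Halting signals that $2^J$ iterations were not enough. The rule only simulates and evaluates the likelihood of one batch, so it applies equally to discrete and continuous parameters.

### 3.1 Accuracy Results

Call the benchmark and monitors the *pilot*. Let $\mathcal H_t$ be generated by $y_{1:t}$ and all of the pilot's randomness. Given $\mathcal H_t$, a draw from $\hat\pi_t$ has distribution $\mu_t=\mathbb E[\hat\pi_t\mid\mathcal H_t]$. An unweighted draw from a single output run has distribution $\bar F_t=\mathbb E[F_t^1\mid\mathcal H_t]$. Define
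$$
\varepsilon_0=\frac{1+2\sum_{j=1}^Jb^j}{K+1},\qquad \varepsilon=\varepsilon_0+\frac{b^J}{N}.
$$
The choice $b=2^{1/J}$ gives
$$\varepsilon\le\frac{4J+1}{K+1}+\frac2N .$$

**Theorem 3.1.** *Apply Rehearsal Stopping to any properly weighted sampler. For every $(\mathcal H_t)$-stopping time $\sigma$ and every $0<a\le1$, the following hold.*

1. *(Posterior draws)*
$$\mathbb E\big[\|\mu_\sigma-\pi_\sigma\|;\ \sigma<\zeta\big]\le\varepsilon,\qquad \mathbb P\big(\|\mu_t-\pi_t\|>a\text{ for some }t<\zeta\big)\le\varepsilon/a.$$
2. *(Posterior expectations) For all functions $\varphi_t$ with values in $[0,1]$,*
$$\mathbb E\big[\{\hat\pi_\sigma(\varphi_\sigma)-\pi_\sigma(\varphi_\sigma)\}^2;\ \sigma<\zeta\big]\le5\varepsilon.$$
3. *(Marginal likelihood)*
$$\mathbb P\big(|\hat Z_t/Z_t-1|>a\text{ for some }t<\zeta\big)\le3\varepsilon/a^2.$$
4. *(Unweighted draws)*
$$\mathbb E\big[\|\bar F_\sigma-\pi_\sigma\|;\ \sigma<\zeta\big]\le2\varepsilon_0+2(1-b^{-J}).$$

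*Proof.* Appendix A.3.

The theorem has no ergodicity, moment or smoothness condition. The rule examines only forecasts, but the conclusion concerns the joint posterior of all of $\theta_{1:t}$. Part 3 bounds $Z_t$ from above as well as below, without an exact posterior draw. Part 4 shows that when $b^J$ is near one, the selected $m_t$ suffice for a single unweighted run of Generative Filtering.

The idea of the proof is as follows. By Eq. (1), data from the model can be regarded as generated by the forecasts of one additional, unobserved run. The output is accurate unless the weight of this run becomes very large. To become large it must first pull ahead of the benchmark, and until then the run is exchangeable with the $K$ monitors, up to a bounded change of measure. It is therefore unlikely to be the first run to pull ahead. Rehearsal deals with sudden jumps, because for this run a simulated batch has exactly the distribution of the real one.

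The distribution of the unobserved run is the extended target of particle MCMC (Andrieu et al., 2010), read forward in time. The symmetry argument is related to Monte Carlo tests (Besag and Clifford, 1989) and to query by committee (Freund et al., 1997), which also treats the truth as one more posterior draw.

### 3.2 Transition Kernel and the Selected $m_t$

A rule that always halts would satisfy Theorem 3.1. We next show that Rehearsal Stopping selects a moderate $m_t$ when the kernels mix. The rule is not given any of the quantities in the conditions below.

**Theorem 3.2.** *Use Weighted Generative Filtering with the default levels and $b=2^{1/J}$. Fix integers $n,\tau\ge1$ and $q\ge2$, a number $\delta\in(0,1)$, and $v_1,\dots,v_n\ge0$ with sum $V$. For $t<n$, let $\Omega_t$ be the event that the following conditions hold for all $s\le t$:*

1. *(Relaxation time) $\|T_s^\tau h\|_{L^2(\pi_s)}\le\frac12\|h\|_{L^2(\pi_s)}$ whenever $\pi_s(h)=0$.*
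2. *(Batch information)*
$$\iint\left|\frac{p(y\mid\theta_{1:s+1},y_{1:s})}{p_{s+1}(y)}-1\right|^q p(d\theta_{1:s+1}\mid y_{1:s})\,p_{s+1}(y)\,dy\le v_{s+1}^{q/2}.$$

*There is a universal constant $C$ with the following property. Suppose $j\le J$ satisfies*
$$
2^j\ge C\tau\left\{qJ\log\frac{2nKS}{\delta}+q^4J^2\left(\frac K\delta\right)^{2/q}\frac VS\right\}.\tag{4}
$$
*Then, with probability at least $1-\varepsilon_0-\delta$, we have $t<\zeta$ and $m_t\le2^j$ for every $t<n$ at which $\Omega_t$ holds.*

*Proof.* Appendix A.4.

The conditions concern only the observed stream, so other data sets on which the kernels mix poorly do not affect the bound. The cap $J$ need only be logarithmic in the number of iterations. When $S$ is large enough that the first term in Eq. (4) dominates, $m_t$ is thus at most the relaxation time multiplied by logarithmic factors.

If the absolute value in Condition 2 is bounded by $v_{s+1}^{1/2}$, we may take $q$ of order $\log(K/\delta)$. With $K\asymp J/\varepsilon$ and $N\asymp1/\varepsilon$, all runs together then use at most $\tau(S+V)/\varepsilon$ kernel steps per update, up to logarithmic factors.

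### 3.3 Limits of Certification

Theorem 3.1 averages over data from the model. If the true distribution of the data has density at most $B$ relative to the model's, its bounds hold after multiplication by $B$. In particular, conditioning on a set of parameters with prior probability $\rho$ costs a factor $1/\rho$. We now show that no general procedure can give a guarantee for every data set.

For $z\in\{0,1\}^t$, let $\mathcal M(z,\eta)$ be the following model. With prior probability $\eta$, $\theta=1$ and $y_{1:t}=z$. Otherwise $\theta=0$ and the data are fair coins. All kernels are the identity, and $\mathcal M_0$ denotes the case $\eta=0$. A *black-box procedure* sees the data and may draw from the prior. At values it has drawn, it may apply the kernels and evaluate or simulate the likelihood. It either halts or reports an estimate of $\pi_t(\theta=1)$.

**Theorem 3.3.** *Let $n\ge1$ and $2^t\ge12n$. Suppose that under $\mathcal M_0$, with probability at least $1/2$, a black-box procedure makes at most $n$ prior draws and reports a value at most $1/4$. Then there is a $z$ such that, under $\mathcal M(z,1/(4n))$:*

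1. *given $y_{1:t}=z$, it reports a value with error at least $1/2$ with probability at least $3/8$;*
2. *its expected squared error, counted as zero when it halts, is at least $3/(128n)$.*

*Proof.* Appendix A.5.

For comparison, apply Rehearsal Stopping with $J=1$, $b=2$ and $K=N$ to the single-draw sampler of Section 2. This is a black-box procedure with $n=2N+1$. It always reports 0 under $\mathcal M_0$, and by Theorem 3.1 its expected squared error is at most $35/N$ in every model. The order $1/n$ is therefore optimal.

## 4 Examples

**State-space model.** Taylor et al. (2023) study a Gaussian random walk $\theta_t\sim\mathrm N(\theta_{t-1},\phi^2)$, started from zero, with $n_0$ observations from $\mathrm N(\theta_t,\nu^2)$ in each batch. Its likelihood ratios are unbounded, but Theorem 3.1 applies with any kernel. For $q=2$, the integral in Condition 2 of Theorem 3.2 equals
$$\frac{n_0}{\nu^2}\operatorname{Var}(\theta_{s+1}\mid y_{1:s})\le1+\frac{n_0\phi^2}{\nu^2}.$$
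Each reversible, geometrically ergodic kernel satisfies Condition 1 for some $\tau$ (Roberts and Rosenthal, 1997). Uniform ergodicity, which is assumed in the convergence theory of Taylor et al. (2023) and fails for random walk Metropolis in this model, is not needed.

**Binary responses.** Suppose each batch is one binary response whose success probability lies in $[\gamma,1-\gamma]$. Theorem 2.1 applies with $L=(1-\gamma)/\gamma$, whether $\theta$ is a coefficient vector, a partition or a tree. Here it is enough to record the largest normalized weight after each observation.

## 5 Discussion

We have given a stopping criterion for Generative Filtering and other properly weighted streaming samplers, with an explicit error bound and no mixing assumption. The guarantee is compatible with the known impossibility results because it averages over data from the model. Under that distribution, a sampler is unlikely to lose an important part of the posterior without its runs first disagreeing about the data to come.

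The results have limitations. A badly misspecified model is outside the guarantee, and Theorem 3.3 shows that some restriction on the data is necessary. The number of runs is substantial: with $J=20$ and $b=2^{1/J}$, taking $K=2000$ and $N=250$ gives $\varepsilon<0.05$. These runs are parallel, but we have not studied the rule numerically. The cost bound contains the cumulative information $V$, which grows linearly in time for a state-space model, and we do not claim that this factor is optimal. Whether it can be reduced, for example by using coupled kernels, remains open.

## Appendix A: Theorems and Proofs

### A.1 Generative Filtering

*Proof of Lemma 1.1.* Eq. (1) is trivial at $t=0$. Suppose it holds at $t-1$. Condition on the run through step 2 of update $t-1$, which fixes $W_{t-1}$ and $F_{t-1}$. Averaging over the attached draws and the selection, the starting pair $x$ of the filter satisfies
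$$E[f_t(y_t)1\{x\in A\}]=\Gamma_t(A).$$
The PPRB-within-Gibbs kernel depends on the pool only through $F_{t-1}$ and preserves $\Gamma_t$, so the same identity holds for every iterate. Multiply by $W_{t-1}$ and take expectations. By the induction hypothesis and Bayes' theorem, $E_U[W_{t-1}\Gamma_t(A)]=Z_t\pi_t(A)$, which proves the second claim. Since $T_t$ preserves $\pi_t$, the identity extends to every value in step 2, and hence to their average $F_t$. ∎

### A.2 Undetected Degradation

We first record notation shared with the proof of Theorem 3.1. At time $t$, put
$$R_i=W_t^i/Z_t,\qquad X_i=R_i\{F_t^i(\varphi_t)-\pi_t(\varphi_t)\}.$$
Given the data and levels, these pairs are i.i.d., with $ER_i=1$, $EX_i=0$ and $|X_i|\le R_i$. Here $E$ denotes the conditional expectation, and bars will denote averages over $i=1,\dots,N$. The estimation error equals $\bar X/\bar R=\bar X+(1-\bar R)\bar X/\bar R$ and is at most 1 in absolute value. Therefore
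$$
\{\hat\pi_t(\varphi_t)-\pi_t(\varphi_t)\}^2\le2\bar X^2+2(\bar R-1)^2,\tag{5}
$$
and this also holds when $\bar R=0$.

For a truncation level $\lambda$, let $R_i'=R_i1\{R_i\le\lambda\}$, $X_i'=X_i1\{R_i\le\lambda\}$ and $d=E[R_1;R_1>\lambda]\le1$. Then
$$
|E\bar X'|\le d,\qquad E\bar R'=1-d,\qquad \operatorname{Var}\bar X',\ \operatorname{Var}\bar R'\le\frac{E[R_1^2;R_1\le\lambda]}N\le\frac\lambda N.\tag{6}
$$

*Proof of Theorem 2.1.* We may assume $c\ge1/N$, since otherwise $\zeta=0$. Add an independent run with index 0. For $k=0,\dots,N$, let $\mathbb Q_k$ be the law in which the seeds are i.i.d. and each batch is drawn from the forecast of run $k$. Given the seeds, $y_{1:t}$ then has density $W_t^k$. By Eq. (1), the data and runs $1,\dots,N$ have the same joint law under $\mathbb Q_0$ as under $\mathbb P$.

Let $s_t^k=W_t^k/\sum_{i=0}^NW_t^i$ and $\mathbb M=(N+1)^{-1}\sum_k\mathbb Q_k$. The runs are exchangeable under $\mathbb M$, and up to time $t$ the density of $\mathbb Q_0$ relative to $\mathbb M$ is $(N+1)s_t^0$.

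Let $\rho\ge1$ be the first time that some share exceeds $c$. Let $O$ be the event that $\rho<\infty$ and only the share of run 0 exceeds $c$ at time $\rho$. By symmetry $\mathbb M(O)\le1/(N+1)$, and Condition 2 gives $s_\rho^0\le Ls_{\rho-1}^0\le Lc$. Hence $\mathbb Q_0(O)\le Lc$. Deleting run 0 can only increase the other shares, so $\{\rho<\zeta\}\subset O$. Thus
$$
\mathbb Q_0(s_\sigma^0>c,\ \sigma<\zeta)\le Lc.\tag{7}
$$

Now work at time $\sigma$, with $\lambda=4cN$ and $D=\{\sigma<\zeta,\ \bar R\le2\}$. Under $\mathbb Q_0$, given the data up to time $\sigma$ and the other runs, the event $R_0>\lambda$ has probability $d$. On $D$ this event implies $s_\sigma^0>4c/(4c+2)\ge c$. So Eq. (7) gives $\mathbb E[d;D]\le Lc$.

On $D$ we have $R_i\le2cN$ for all $i\ge1$, so truncation has no effect. By Eqs. (5) and (6), the squared error on $D$ is at most
$$4(\bar X'-E\bar X')^2+4(\bar R'-E\bar R')^2+8d.$$
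Its expectation over $D$ is at most $32c+8Lc$.

Finally, if $\sigma<\zeta$ and $2^k<\bar R\le2^{k+1}$ for some $k\ge1$, then $R_i\le cN2^{k+1}$ for all $i\ge1$. Apply Eq. (6) at this truncation level, together with Chebyshev's inequality, to get
$$\mathbb P(\sigma<\zeta,\ \bar R>2)\le\sum_{k\ge1}\frac{c\,2^{k+1}}{(2^k-1)^2}\le6c.$$
The squared error is at most 1, so the result follows. ∎

### A.3 Accuracy of Rehearsal Stopping

For the analysis, let retired monitors continue to run, and let all runs continue at level $J$ from time $\zeta$ onward. Add an independent *ghost* run with index $[0]$. It follows the levels chosen by the pilot. It keeps a score, rehearses and retires like a monitor, but its objections are ignored.

Let $\mathcal F_t$ be generated by $y_{1:t}$ and all seeds, including the randomness used for rehearsals. We use three laws that give the seeds the same distribution and differ in the conditional density of $y_{t+1}$ given $\mathcal F_t$:

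- under $\mathbb P$ it is $p_{t+1}$;
- under $\mathbb Q$ it is the ghost's forecast $f_{t+1}^{[0]}$ at level $j_t$;
- under $\mathbb G$ it is the benchmark's forecast $g_{t+1}$ at level $j_t$.

Given the seeds, $y_{1:t}$ has density $Z_t$, $W_t^{[0]}$ and $G_t$, respectively. Fixing the data and the pilot's randomness fixes the levels. Integrating out the ghost by Eq. (1) therefore gives
$$
\mathbb Q=\mathbb P\quad\text{on every }\mathcal H_t.\tag{8}
$$
For $x>0$ we also have Ville's inequality,
$$
\mathbb Q\big(W_t^{[0]}<xG_t\text{ for some }t\big)\le x,\tag{9}
$$
and the same holds with $Z_t$ in place of $G_t$. Indeed, the event that $t$ is the first such time has $\mathbb Q$-probability at most $x$ times its $\mathbb G$-probability, and these events are disjoint.

**Lemma A.1.** $\ \mathbb Q\big(W_t^{[0]}>b^JG_t\text{ for some finite }t\le\zeta\big)\le\varepsilon_0$.

*Proof.* By Eq. (9), the ghost is ever retired with probability at most $1/(K+1)$. Say that it *overshoots* if $\Lambda^{[0]}>b\Lambda$ just after the scores are multiplied in step 4. A run's weight is the product of its latest scores at each level. Consequently, while the level is $j$ and there has been no overshoot,
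$$
W_t^{[0]}\le b^jG_t.\tag{10}
$$
It remains to show that the ghost overshoots without ever retiring with probability at most $2\sum_jb^j/(K+1)$.

Call the rehearsal at update $t$ and level $j$ *test* $(t,j)$. Let $C_{t,j}$ be the event that all of the following hold:

- test $(t,j)$ is performed and no monitor objects in it;
- the ghost has so far neither retired nor overshot;
- the ghost was not the sole objector in any earlier test.

Let $D_{t,j}$ be the part of $C_{t,j}$ on which the ghost objects in test $(t,j)$. Let $D_{t,j}'$ be the part on which it overshoots at batch $t+1$.

*Step 1: the rehearsal matches the real batch.* Condition on $y_{1:t}$ and on all seeds except the randomness for the ghost's rehearsal in test $(t,j)$. That randomness does not affect the data under $\mathbb Q$. The conditioning determines $C_{t,j}$, the scores and the forecasts. On $C_{t,j}$ we have $j_t=j$, so the ghost's simulated batch and the real batch have the same conditional density $f_{t+1}^{[0]}$. Both an objection and an overshoot are defined by inequality (3). Hence
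$$\mathbb Q(D_{t,j}')=\mathbb Q(D_{t,j}).$$

Suppose the ghost never retires and first overshoots at batch $t+1$. Then either $D_{t,j_t}'$ occurs, or the ghost was the sole objector in an earlier test. In the second case, $D_{t',j'}$ occurs for the first such test $(t',j')$. The probability to be bounded is therefore at most $2\sum_{t,j}\mathbb Q(D_{t,j})$.

*Step 2: change of measure.* The event $D_{t,j}$ belongs to $\mathcal F_t$, and Eq. (10) holds on it. So $\mathbb Q(D_{t,j})\le b^j\,\mathbb G(D_{t,j})$.

*Step 3: symmetry.* Consider the enlarged procedure in which the ghost's objections count and all thresholds are unchanged. Let $\mathbb G'$ be the law in which its benchmark generates the data. As functions of the seeds and data, the two procedures agree up to and including the first test in which the ghost is the sole objector. Thus $\mathbb G(D_{t,j})=\mathbb G'(D_{t,j})$, and on $D_{t,j}$ the ghost is the sole objector at level $j$ in the enlarged procedure.

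Under $\mathbb G'$, the ghost and the $K$ monitors are exchangeable. The first objection at level $j$ ends that level, so at most one of these $K+1$ runs can be a sole objector at level $j$. The events $D_{t,j}$ are disjoint, and so
$$\sum_t\mathbb G(D_{t,j})\le\frac1{K+1}.$$
Combining the three steps proves the lemma. ∎

*Proof of Theorem 3.1.* Let $\xi_t=W_t^{[0]}/Z_t$. This is the density of $\mathbb Q$ relative to $\mathbb P$ on $\mathcal F_t$, and hence a $\mathbb P$-martingale. Under $\mathbb P$ and given $\mathcal H_t$, the ghost and the output runs are i.i.d. and satisfy Eq. (1). Define
$$\kappa_t=\mathbb E\big[\xi_t\min(1,\xi_t/N)\mid\mathcal H_t\big].$$
Changing measure, and then using Lemma A.1 and Eq. (8),
$$
\begin{aligned}
\mathbb E[\kappa_\sigma;\ \sigma\le\zeta,\ \sigma<\infty]
&=\mathbb E_{\mathbb Q}\big[\min(1,\xi_\sigma/N);\ \sigma\le\zeta,\ \sigma<\infty\big]\\
&\le\varepsilon_0+\frac{b^J}N\,\mathbb E[G_\sigma/Z_\sigma;\ \sigma<\infty]\le\varepsilon.
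\end{aligned}\tag{11}
$$
The last step uses $\mathbb E[G_t/Z_t;\sigma=t]\le\mathbb G(\sigma=t)$.

We now use the notation of Appendix A.2, conditionally on $\mathcal H_t$ and with $\lambda=N$. Then $\kappa_t=d+E[R_1^2;R_1\le N]/N$, and Eq. (6) gives
$$
E(\bar X')^2\le\kappa_t,\qquad E(\bar R'-1)^2\le\kappa_t.\tag{12}
$$

*Part 1.* By symmetry, and Jensen's inequality applied to $R_2+\dots+R_N$,
$$\mu_t(A)\ge E\left[\frac{NR_1F_t^1(A)}{R_1+N-1};\ R_1>0\right].$$
Since $\pi_t(A)=E[R_1F_t^1(A)]$,
$$\pi_t(A)-\mu_t(A)\le E\left[R_1\frac{R_1-1}{R_1+N-1};\ R_1>1\right]\le\kappa_t.$$
The first claim follows from Eq. (11). For the second, take $\sigma$ to be the first $t$ with $\|\mu_t-\pi_t\|>a$.

*Part 2.* Some $R_i$ exceeds $N$ with conditional probability at most $d$. Otherwise truncation has no effect. By Eqs. (5) and (12), the conditional mean squared error is at most $d+4\kappa_t\le5\kappa_t$. Apply Eq. (11).

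*Part 3.* Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. This function is convex, 2-Lipschitz and at most $x^2$. So
$$E\psi(\bar R-1)\le E(\bar R'-1)^2+2d\le3\kappa_t.$$
The ratio $\hat Z_t/Z_t$ is an average of $\mathbb P$-martingales, which makes $\psi(\hat Z_t/Z_t-1)$ a submartingale. By Eq. (11), its expectation at the stopping time $\zeta\wedge n$ is at most $3\varepsilon$. Apply Doob's maximal inequality and let $n\to\infty$.

*Part 4.* We have $\bar F_t(A)-\pi_t(A)=E[(1-R_1)F_t^1(A)]\le E(1-R_1)_+$. Since $(1-\xi_t)_+$ is a submartingale,
$$\mathbb E\big[\|\bar F_\sigma-\pi_\sigma\|;\ \sigma<\zeta\wedge n\big]\le\mathbb E(1-\xi_{\zeta\wedge n})_+=\|\mathbb P-\mathbb Q\|,$$
where the laws are restricted to $\mathcal F_{\zeta\wedge n}$. On that $\sigma$-field, Lemma A.1 gives $\|\mathbb Q-\mathbb G\|\le\varepsilon_0+1-b^{-J}$.

Both $Z_t$ and $G_t$ are $\mathcal H_t$-measurable, so $\|\mathbb P-\mathbb G\|$ is unchanged by further restriction to $\mathcal H_{\zeta\wedge n}$. There $\mathbb P=\mathbb Q$ by Eq. (8), and hence $\|\mathbb P-\mathbb G\|\le\|\mathbb Q-\mathbb G\|$. Apply the triangle inequality and let $n\to\infty$. ∎

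### A.4 Number of Iterations

In this section $C$ denotes a universal constant that may change from line to line. We use the inequality of Rio (2009): for martingale differences $d_i$ and $q\ge2$,
$$
\Big\|\sum_id_i\Big\|_q^2\le(q-1)\sum_i\|d_i\|_q^2.\tag{13}
$$
The next lemma is a warm-start bound, in the spirit of Marion et al. (2023) and Le Fay et al. (2026). It allows the starting values to be dependent.

**Lemma A.2.** *Let $T$ have stationary distribution $\pi$ and satisfy Condition 1 of Theorem 3.2. Let $q\ge2$ be an integer, $M\ge1$ and $\alpha\in(0,1)$. Let $x_1,\dots,x_S$ be random points and $H$ an event with $P(H,\ x_s\in\cdot)\le M\pi$ for every $s$. Given $\mathcal S=\sigma(1_H,x_1,\dots,x_S)$, run independent chains $(X_{s,i})_{i\ge0}$ from the $x_s$. If $\ell\ge q\tau\log_2(4MS/\alpha)$, there is an event $H'\subset H$ with $P(H\setminus H')\le\alpha$ such that, for every $h$ with $\pi(h)=0$,*
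$$
\Big\|\frac{1_{H'}}{S\ell}\sum_{s=1}^S\sum_{i=\ell+1}^{2\ell}h(X_{s,i})\Big\|_q^2\le\frac{Cq^3\tau}{S\ell}\,\|h\|_{L^q(\pi)}^2.
$$

*Proof.* Put $w=q\tau$ and normalize so that $\|h\|_{L^q(\pi)}=1$. The operator $T^{kw}-\pi$ has norm at most $2^{-kq}$ on $L^2(\pi)$ and at most 2 on $L^\infty(\pi)$. By the Riesz–Thorin theorem, its norm on $L^q(\pi)$ is at most $2\cdot4^{-k}$. Hence $T^\ell-\pi$ has norm at most $\beta=8\cdot4^{-\ell/w}$ on both $L^2(\pi)$ and $L^q(\pi)$. The assumption on $\ell$, with $2^{-x}\le x^{-1/2}$, gives
$$
2S\beta^2M\le\alpha,\qquad \beta\sqrt M\le2\sqrt{w/(S\ell)}.\tag{14}
$$

*Stationary chains.* The function $\hat h=\sum_{k\ge0}T^{kw}h$ has $L^q$ norm at most 2 and satisfies $h=\hat h-T^w\hat h$. For a stationary chain $(Y_i)$ with kernel $T^w$,
$$\sum_{i=1}^rh(Y_i)=\sum_{i=1}^r\{\hat h(Y_{i+1})-T^w\hat h(Y_i)\}+\hat h(Y_1)-\hat h(Y_{r+1}).$$
By Eq. (13), this has $L^q$ norm at most $C\sqrt{qr}$. Split $\ell$ consecutive times into residue classes modulo $w$, and use the Minkowski and Cauchy–Schwarz inequalities. The average of $h$ over $\ell$ steps of a stationary $T$-chain then has norm at most $C\sqrt{qw/\ell}$.

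*Burn-in.* The density of $P(H,\ x_s\in\cdot)$ relative to $\pi$ has $L^2$ norm at most $\sqrt M$. Applying the adjoint of $T^\ell-\pi$, the density $u_s$ of $P(H,\ X_{s,\ell}\in\cdot)$ satisfies $\|u_s-P(H)\|_2\le\beta\sqrt M$. On $B_s=\{u_s>2\}$ we have $u_s-P(H)\ge u_s/2>1$. Therefore
$$\pi(B_s)\le\beta^2M,\qquad P(H,\ X_{s,\ell}\in B_s)\le2\beta^2M.$$
Let $H'=H\cap\{X_{s,\ell}\notin B_s\text{ for all }s\}$. By Eq. (14), $P(H\setminus H')\le\alpha$.

*Averaging over chains.* Define
$$A_s=1_H\,1\{X_{s,\ell}\notin B_s\}\,\frac1\ell\sum_{i=\ell+1}^{2\ell}h(X_{s,i}).$$
It suffices to bound $\|S^{-1}\sum_sA_s\|_q$. Since $u_s\le2$ outside $B_s$, the stationary bound gives $\|A_s\|_q\le C\sqrt{qw/\ell}$. The $A_s$ are independent given $\mathcal S$, so Eq. (13) yields
$$\Big\|\frac1S\sum_s\{A_s-E[A_s\mid\mathcal S]\}\Big\|_q^2\le\frac{Cq^2w}{S\ell}.$$
Let $\Phi=\ell^{-1}\sum_{i=1}^\ell T^ih$, which has mean zero and $L^q$ norm at most 1. Then $E[A_s\mid\mathcal S]=1_H\,T^\ell(\Phi1_{B_s^c})(x_s)$. Its norm is at most
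$$|\pi(\Phi1_{B_s})|+M^{1/q}\beta\le2\beta\sqrt M.$$
Eq. (14) completes the proof. ∎

*Proof of Theorem 3.2.* Fix $j$ satisfying Eq. (4), and let $\ell=2^{j-1}$. Levels rise one at a time. It therefore suffices to show that, with the stated probability, no test $(t,j)$ performed on $\Omega_t$ has an objection.

*Step 1: active runs do not have tiny weights.* By Eq. (9), $W_t^{[0]}\ge\delta Z_t/4$ for all $t$ with $\mathbb Q$-probability at least $1-\delta/4$. Combine this with Lemma A.1, where $b^J=2$, and transfer to $\mathbb P$ by Eq. (8). Outside an event of probability $\varepsilon_0+\delta/4$, we have $G_t\ge\delta Z_t/8$ for all $t\le\zeta$. The benchmark and all unretired monitors then have weight at least $rZ_t$, where $r=\delta/\{8(K+1)\}$.

*Step 2: warm starts.* Fix a pilot run, a time $t<n$ and data in $\Omega_t$. Let $H$ be the event that the run's weight is at least $rZ_t$. For each fixed sequence of levels, Lemma 1.1 shows that each filtered value $x$ satisfies $P(H,\ x\in A)\le\pi_t(A)/r$. The actual levels depend on the run, but there are at most $n^J$ nondecreasing sequences $j_{0:t-1}$. A union bound gives
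$$P(H,\ x\in\cdot\mid y_{1:t})\le M\pi_t,\qquad M=n^J/r.$$

The transitions in update $t$ use fresh randomness. Regard them as the initial segments of infinite chains, with a draw of $\theta_{t+1}$ attached to every value. The level-$j$ forecast $f_{t+1}$ and its rehearsal are then defined whether or not test $(t,j)$ is performed. The chain of pairs has stationary distribution $p(d\theta_{1:t+1}\mid y_{1:t})$ and inherits Condition 1.

Apply Lemma A.2 with $\alpha=\delta/\{4n(K+1)\}$. The first term of Eq. (4) ensures that $\ell$ is large enough. Over all pilot runs and times, the events $H\setminus H'$ have total probability at most $\delta/4$. Define
$$\Delta_{t+1}(y)=1_{\Omega_t}1_{H'}\left\{\frac{f_{t+1}(y)}{p_{t+1}(y)}-1\right\}.$$
Use the lemma with $h=p(y\mid\cdot,y_{1:t})/p_{t+1}(y)-1$, integrate over $y$, and apply Condition 2. This gives
$$
\mathbb E\int|\Delta_{t+1}|^q\,p_{t+1}\,dy\le e_{t+1}^q,\qquad e_{t+1}^2=\frac{Cq^3\tau v_{t+1}}{S\ell}.\tag{15}
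$$
On $H$, each pool member has a law that is absolutely continuous with respect to $p(d\theta_{1:t+1}\mid y_{1:t})$. So $f_{t+1}$ almost surely puts no mass on $\{p_{t+1}=0\}$, and $\int\Delta_{t+1}p_{t+1}\,dy=0$.

*Step 3: real batches.* Put
$$a=\frac{\log b}7,\qquad u=\Big(\frac q{a^2}\sum_{t=1}^ne_t^2\Big)^{q/2},$$
so that $a<1/10$. For each pilot run, the variables $d_{t+1}=1\{j_t=j\}\Delta_{t+1}(y_{t+1})$ are martingale differences for $(\mathcal F_t)$ under $\mathbb P$, with $\|d_t\|_q\le e_t$. By Eq. (13) and Doob's inequality, some partial sum exceeds $a$ in absolute value with probability at most $u$. By the Minkowski and Markov inequalities, $\sum_td_t^2>a^2$ with probability at most $u$. Outside these two events, the bound $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$ gives
$$
\Big|\sum_{s\le t}\log(1+d_s)\Big|\le2a\qquad\text{for all }t\le n.\tag{16}
$$

*Step 4: rehearsals.* Let $\Delta^{[k]}$ and $\Delta^g$ denote $\Delta_{t+1}$ for monitor $k$ and the benchmark. On $\Omega_t$ and the monitor's event $H'$, its simulated batch $\tilde y$ has density $(1+\Delta^{[k]})p_{t+1}$. The probability that these events hold and either $\Delta^{[k]}(\tilde y)>a$ or $\Delta^g(\tilde y)<-a$ is at most
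$$
\mathbb E\int\Big[(1+\Delta^{[k]})1\{\Delta^{[k]}>a\}+(1+a)1\{\Delta^g<-a\}\Big]p_{t+1}\,dy\le2(1+a)\Big(\frac{e_{t+1}}a\Big)^q.
$$
Here we used Eq. (15) and the fact that $(1+x)/x^q$ decreases in $x>0$. The sum over $t$ is at most $3u$.

*Step 5: conclusion.* The exceptional events in Steps 3 and 4 have total probability at most $5(K+1)u$. Since $a=(\log2)/(7J)$, the second term of Eq. (4) makes this at most $\delta/2$. All exceptional events together thus have probability at most $\varepsilon_0+\delta$.

Outside them, suppose test $(t,j)$ is performed and $\Omega_t$ holds. The benchmark and every unretired monitor satisfied $H'$ at all times up to $t$. By Eq. (16) and Step 4,
$$
\frac{\Lambda^{[k]}f_{t+1}^{[k]}(\tilde y)}{\Lambda\,g_{t+1}(\tilde y)}\le\exp(4a)\,\frac{1+a}{1-a}\le\exp(7a)=b,
$$
so no monitor objects. ∎

### A.5 Lower Bound

*Proof of Theorem 3.3.* By averaging over the data, there is a $z$ such that, under $\mathcal M_0$ with $y_{1:t}=z$, the procedure makes at most $n$ draws and reports at most $1/4$ with probability at least $1/2$.

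Run it on the same data, with the same internal randomness, under $\mathcal M(z,\eta)$ with $\eta=1/(4n)$. Independently of that randomness, the first $n$ prior draws all equal 0 with probability $(1-\eta)^n\ge3/4$. Until a 1 is drawn, the procedure receives the same answers as under $\mathcal M_0$. It therefore reports at most $1/4$ with probability at least $3/8$.

Since $2^{-t}\le\eta/3$, the true posterior probability is
$$\frac{\eta}{\eta+(1-\eta)2^{-t}}\ge\frac34.$$
This proves the first claim. The data equal $z$ with probability at least $\eta$, so the expected squared error is at least $\eta\cdot\frac38\cdot\frac14=3/(128n)$. ∎
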